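# On the Price of Choosing the Smoothing Parameter of an Entropy Estimator Based on Poisson Weights or Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations with non-negative data suggest that no entropy estimator is best at every density. We determine how close an estimator can come. Consider the plug-in and mean-of-log estimators based on Poisson weights, histograms or the usual convolution kernels, in a fixed dimension. Let their bandwidths form a grid whose end points have ratio $r$, with $r$ and the number of estimators at most polynomial in $n$. Measure each estimator by its largest root mean squared error over sample sizes $n$ and above. We show that, up to an additive term $n^{-1/2+\eta}$, the smallest factor within which one estimator can match the best of them at every density is of exact order $1+\log r/\log\log n$. The density need only have finite entropy and a finite logarithmic moment. Thus a constant factor is attainable exactly when $r$ is at most a power of $\log n$. When the grid covers $[1/n,1]$, every sequence of estimators loses the factor $\log n/\log\log n$ infinitely often at one fixed bounded density.

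**Keywords:** entropy estimator, Poisson weights, bandwidth selection, oracle inequality, lower bound.

## 1 Introduction

A random variable $X$ with density $f$ has entropy

$$H_f=-\int f(x)\log f(x)\,dx. \tag{1.1}$$

Given independent copies $X_1,\dots,X_n$ and a kernel $K$, put $\hat f_n(x)=n^{-1}\sum_iK(x,X_i)$. The *plug-in* and *mean-log* estimators of $H_f$ are

$$T_n=-\int\hat f_n(x)\log\hat f_n(x)\,dx\qquad\text{and}\qquad T_n=-\frac1n\sum_{i=1}^n\log\hat f_n(X_i). \tag{1.2}$$

Estimators of this kind were studied by Ahmad and Lin (1976), Hall and Morton (1993) and Eggermont and LaRiccia (1999), among others. For non-negative data, Chaubey and Vu (2020) proposed (1.2) with the Poisson weights of Gawronski and Stadtmüller (1980) and Chaubey and Sen (1996),

$$K(x,y)=k\,e^{-kx}\frac{(kx)^{\lfloor ky\rfloor}}{\lfloor ky\rfloor!}. \tag{1.3}$$

The winner in their simulations changed with the density and the sample size, and they concluded that no estimator is uniformly best. This leaves open whether some other procedure, such as a data-driven choice of $k$, could be nearly as good as the winner at every density.

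For estimating the density itself, such procedures exist. Stone (1984) showed that cross-validation asymptotically matches the best bandwidth in $L^2$ for every bounded density. Devroye and Lugosi (1996) obtained the factor 3 in $L^1$ for every density.

For entropy, the sharpest results concern smoothness classes. Berrett *et al.* (2019) constructed efficient estimators, and Han *et al.* (2020) found minimax rates over Lipschitz balls. Mukherjee *et al.* (2015) and Jiao *et al.* (2018) studied adaptation to unknown smoothness. Hao and Orlitsky (2019) gave guarantees at every *discrete* distribution, where there is no bandwidth to choose. We know of no earlier determination of the cost of matching the best bandwidth for entropy at every density.

Our main result, Theorem 3.2, is that this cost is a factor of exact order

$$1+\frac{\log r}{\log\log n}, \tag{1.4}$$

where $r$ is the ratio of the largest bandwidth to the smallest. It holds for grids of at most polynomial size and range, over all densities with finite entropy and a finite logarithmic moment, and up to an additive term $n^{-1/2+\eta}$. A competitor is credited with the accuracy it keeps from sample size $n$ onwards, which excludes an accidental cancellation of biases at one sample size. Remark 3.1 shows that some such convention is needed. The lower bound uses only two bandwidths, and it arises from bias. It therefore differs from the logarithmic penalties caused by random fluctuations in adaptive minimax estimation (Efromovich and Low 1996).

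Several of our tools are borrowed. Minimizing a penalized entropy estimate goes back to Hall and Morton (1993), and one-sided inference on entropy to Donoho (1988). Extrapolation from subsamples appears in Strong *et al.* (1998) and in the jackknife (see Jiao and Han 2020). Orlitsky *et al.* (2016) and Hao and Orlitsky (2019) showed that discrete samples can be extrapolated by a logarithmic factor. The lower bound uses moment matching as in Wu and Yang (2016, 2019). The passage to a single density is a diagonal argument, in the spirit of Antos and Kontoyiannis (2001).

Section 2 constructs an estimator that attains (1.4). Section 3 proves the lower bounds and, under moment conditions, adds the spacing estimators of Van Es (1992) to the comparison.

## 2 A New Entropy Estimator for an Unknown Smoothing Parameter

### 2.1 Kernels and the measure of error

Fix a dimension $\nu\ge1$. The sample space is either $[0,\infty)^\nu$ with $\tau(x)=\sqrt x$, or $\mathbb R^\nu$ with $\tau(x)=x$, where $\tau$ acts on each coordinate. For $h>0$, the *$h$-cells* are the non-empty sets

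$$B_i=\{x:\lfloor\tau(x)/h\rfloor=i\},\qquad i\in\mathbb Z^\nu.$$

We write $|B_i|$ for volume and $|i|$ for the maximum norm. Note that $|B_i|\le(1+2|i-l|)^\nu|B_l|$.

Fix $A\ge1$ and put $w_i=Ae^{-|i|/A}$. We call $K\ge0$ a *kernel with bandwidth $h$* if:

- **(K1)** $\int K(x,y)\,dx=\int K(x,y)\,dy=1$;
- **(K2)** $K(x,y)\le K(x,x)$;
- **(K3)** for $x\in B_i$ and $y\in B_l$, we have $K(x,y)\le w_{i-l}/\max(|B_i|,|B_l|)$, and also $K(x,y)\ge1/(A|B_i|)$ if $i=l$.

Histograms satisfy these conditions. After rescaling $h$ by a constant, so does $h^{-\nu}K_0((x-y)/h)$, for any density $K_0$ that is maximal at 0, bounded below near 0 and exponentially bounded.

The Poisson weights (1.3), and their products over coordinates, satisfy them with $h=k^{-1/2}$ and $\tau(x)=\sqrt x$. Condition (K1) is immediate, and (K2) holds because $\lfloor kx\rfloor$ is a mode of the Poisson law. For (K3), note that $|B_i|=(2i+1)/k$. Stirling's formula gives

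$$\frac{c\,e^{-(m-\lambda)^2/\lambda}}{\sqrt{1+m}}\le e^{-\lambda}\frac{\lambda^m}{m!}\le\frac{C\,e^{-(\sqrt m-\sqrt\lambda)^2}}{\sqrt{1+m}},$$

and we take $\lambda=kx\in[i^2,(i+1)^2)$ and $m=\lfloor ky\rfloor\in[l^2,(l+1)^2)$.

A *competitor* is a sequence $T=(T_j)$ of either type in (1.2), with its kernel held fixed. Let $\mathcal F$ consist of all densities with $\mathbb E|\log f(X)|<\infty$ and $\mathbb E\log(1+|X|)<\infty$. For a finite family $\mathcal T$ of competitors, all with the same $\tau$ and $A$, define

$$e_n(T,f)=\sup_{j\ge n}\|T_j-H_f\|_2,\qquad e_n(\mathcal T,f)=\min_{T\in\mathcal T}e_n(T,f). \tag{2.1}$$

The positive constants $c,C$, and those implied by $\asymp$, depend only on $A$, $\nu$ and the fixed parameters of each theorem. The sample size $n$ is always sufficiently large. We use McDiarmid's (1989) inequality in the following form: if changing one of $j$ independent variables changes $Z$ by at most $\delta$, then $\|Z-\mathbb EZ\|_p\le C\delta\sqrt{pj}$ for $p\ge2$.

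### 2.2 The two components of the bias

Fix a competitor with bandwidth $h$, and let $f\in\mathcal F$. Given $X=y$, let $Y$ have law $\Pi_y$. Here $\Pi_y(dx)=K(x,y)\,dx$ in the plug-in case, and $\Pi_y$ is the point mass at $y$ in the mean-log case. In both cases

$$T_j=-\frac1j\sum_{i\le j}\int\log\hat f_j\,d\Pi_{X_i}.$$

Put

$$\mu(x)=\mathbb EK(x,X),\qquad\xi=\frac{K(Y,X)}{\mu(Y)},\qquad\theta=-\mathbb E\log\mu(Y),\qquad\Delta=\theta-H_f.$$

Let $p_i=P(X\in B_i)$ and $q_i=\sum_lw_{i-l}p_l$, and let $v_h(y)=\log|B_i|$ for $y\in B_i$. For $m>0$, define

$$a(m)=\mathbb E\min\Big(1,\frac\xi m\Big),\quad s(m)=\mathbb E\log\Big(1+\frac\xi m\Big),\quad\sigma_h(m)=\sum_ip_i\log\Big(1+\frac1{mp_i}\Big).$$

The function $p\log(1+1/(mp))$ is increasing and concave, hence subadditive. So $\sigma_h(m)$ for a mixture is at most the sum of the contributions of its components. By Jensen's inequality, a component of weight $t$ that meets $J$ cells contributes at most

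$$t\log\big(1+J/(mt)\big). \tag{2.2}$$

**Lemma 2.1.**

*(a) If $G$ is concave and increasing with $G(0)=0$, then*
$$c\sum_ip_iG(1/q_i)\le\mathbb EG(\xi)\le C\sum_ip_iG(1/p_i).$$

*(b) The number $\theta$ is finite and at most $\sum_ip_i\log(|B_i|/p_i)+C$. The number $\Delta$ is non-negative, and it is convex as a function of $f$.*

*(c) For $j\ge2$, changing one observation changes $T_j-j^{-1}\sum_{i\le j}v_h(X_i)$ by at most $Cj^{-1}\log j$.*

*Proof.* (a) In the mean-log case, (K3) gives $1/(Aq_l)\le\xi\le A^2/p_l$ on $\{X\in B_l\}$. In the plug-in case,

$$\mathbb E[\xi;X\in B_l]\le\int\sup_{y\in B_l}K(x,y)\,dx\le C.$$

So $\mathbb E[\xi\mid X\in B_l]\le C/p_l$ in both cases, and Jensen's inequality gives the upper bound.

For the plug-in lower bound, fix $y\in B_l$. Let $B$ be the union of the cells within a sufficiently large constant index distance of $l$. Then $\Pi_y(B)\ge3/4$ and $\int_B\mu\le Cq_l$. Since $P(Y\in B,\xi\le t\mid X=y)\le t\int_B\mu$, we have $\xi\ge c/q_l$ with conditional probability at least $1/2$.

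(b) Put $g(y)=-\int\log K(x,y)\,\Pi_y(dx)$. We claim that $|g-v_h|\le C$. This is immediate from (K3), except for the upper bound on $g$ in the plug-in case. For that bound, take $y\in B_l$ and apply Gibbs' inequality with the sub-density equal to $cw_{i-l}/|B_i|$ on $B_i$. Since $\Pi_y(B_i)\le w_{i-l}$,

$$g(y)\le\sum_i\Pi_y(B_i)\log\frac{|B_i|}{cw_{i-l}}\le\log|B_l|+C.$$

The logarithmic moment makes $\mathbb E|v_h(X)|$ and $\sum_ip_i\log(1/p_i)$ finite. Also $\mathbb E(1/\xi)\le1$. Hence $\theta=\mathbb Eg(X)+\mathbb E\log\xi$ is finite, and Jensen's inequality on each cell gives the stated bound.

By (K1), $f(y)\Pi_y(dx)\,dy$ and $\mu(x)\Pi_y(dx)\,dy$ are probability measures. Both are linear in $f$, and $\Delta$ is their relative entropy. So $\Delta$ is non-negative and convex.

(c) Write $Z_j=j\hat f_j$ and

$$T_j=\log j-\frac{\Phi_j}j+\frac1j\sum_{i\le j}g(X_i),\qquad\Phi_j=\sum_{i\le j}\int\log\frac{Z_j}{K(\cdot,X_i)}\,d\Pi_{X_i}.$$

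Then

$$\Phi_j-\Phi_{j-1}=\int\log\frac{Z_j}{K(\cdot,X_j)}\,d\Pi_{X_j}+\sum_{i<j}\int\log\Big(1+\frac{K(\cdot,X_j)}{Z_{j-1}}\Big)d\Pi_{X_i}.$$

Both terms are non-negative. The first is at most $\log j$, by Jensen's inequality in the plug-in case and by (K2) in the mean-log case. For the second, use $\log(1+x)\le x$. This gives the bound 1 in the plug-in case. In the mean-log case, if $X_j\in B_l$, the observations in a cell $B_i$ together contribute at most $Aw_{i-l}$. Symmetry of $\Phi_j$ and $|g-v_h|\le C$ complete the proof. □

The next lemma writes the bias as the smoothing term $\Delta$ minus a sampling term, which is a mixture of geometric sequences in the sample size. Here $\psi$ is the digamma function, so $0<\log j-\psi(j)\le1/j$.

**Lemma 2.2.** *There is a function $W$ with $e^{-1}a(1/\delta)\le W(\delta)\le4a(1/\delta)$ such that*

$$\mathbb ET_j-H_f=\Delta-\beta(j-1)+\log j-\psi(j),\qquad\beta(m)=\int_0^1(1-\delta)^mW(\delta)\frac{d\delta}\delta. \tag{2.3}$$

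*For $m\ge2$, we have $\beta(m)\asymp s(m)$ and $\beta(m)-\beta(2m)\asymp a(m)$.*

*Proof.* Let $\xi_i=K(Y,X_i')/\mu(Y)$, where the $X_i'$ are further independent observations. Given $Y$, these variables are independent of $\xi$ and have mean one. We have

$$\theta-\mathbb ET_j=\mathbb E\log(\xi+\xi_1+\dots+\xi_{j-1})-\log j.$$

Condition on $Y$, and put

$$\varphi(z)=1-\mathbb E[e^{-z\xi_1}\mid Y],\qquad\lambda(z)=\mathbb E[e^{-z\xi}\mid Y].$$

At $\delta=\varphi(z)$, define $W_Y(\delta)=1-\lambda(z)\varphi(z)/(z\varphi'(z))$. Put $W_Y=1$ on $[\varphi(\infty),1)$. Frullani's formula $\log x=\int_0^\infty(e^{-z}-e^{-zx})\,dz/z$ and the substitution $\delta=\varphi(z)$ give

$$\begin{aligned}\mathbb E[\log(\xi+\dots+\xi_{j-1})\mid Y]&=\lim_{\epsilon\downarrow0}\Big[\int_\epsilon^\infty e^{-z}\frac{dz}z-\int_{\varphi(\epsilon)}^1(1-\delta)^{j-1}(1-W_Y(\delta))\frac{d\delta}\delta\Big]\\&=\psi(j)+\int_0^1(1-\delta)^{j-1}W_Y(\delta)\frac{d\delta}\delta,\end{aligned}$$

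because $\varphi(\epsilon)/\epsilon\to1$. This proves (2.3) with $W=\mathbb EW_Y$.

To bound $W_Y$, let $\alpha(z)=\mathbb E[\min(1,z\xi)\mid Y]$ and $\vartheta(x)=1-(1-e^{-x})/x$. Then $e^{-1}\min(1,x)\le\vartheta(x)\le\min(1,x)$.

In the plug-in case, the conditional law of $\xi$ is the size-biased law of $\xi_1$. Hence $\lambda=\varphi'$ and

$$W_Y(\varphi(z))=1-\varphi(z)/z=\mathbb E[\vartheta(z\xi)\mid Y].$$

In the mean-log case, $\xi$ is a function of $Y$, and $\xi_1\le\xi$ by (K2). Hence

$$1-\frac{\varphi(z)}z\le\vartheta(z\xi),\qquad1\le\frac{\varphi(z)}{z\varphi'(z)}\le\frac{e^{z\xi}-1}{z\xi},$$

so that $\vartheta(z\xi)\le W_Y(\varphi(z))\le1-e^{-z\xi}$.

In both cases, therefore,

$$e^{-1}\alpha(z)\le W_Y(\varphi(z))\le\alpha(z),\qquad z(1-\alpha(z))\le\varphi(z)\le z.$$

It follows that $W_Y(\delta)\ge\alpha(\delta)/e$. If $\alpha(\delta)<1/4$, then $\varphi(2\delta)>\delta$, so $W_Y(\delta)\le\alpha(2\delta)\le2\alpha(\delta)$. Otherwise $W_Y(\delta)\le1\le4\alpha(\delta)$. Taking expectations gives the bounds on $W$.

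The last assertions follow from Fubini's theorem and the estimates

$$\int_0^1(1-\delta)^m\min(1,\delta x)\frac{d\delta}\delta\asymp\log\Big(1+\frac xm\Big),$$

$$\int_0^1\big[(1-\delta)^m-(1-\delta)^{2m}\big]\min(1,\delta x)\frac{d\delta}\delta\asymp\min\Big(1,\frac xm\Big).$$

These are checked by splitting the integrals at $\delta=1/m$. □

Since $\beta(m)\to0$, taking $j\to\infty$ and $j=n$ in (2.3) gives

$$\Delta+s(n)\le C\big(e_n(T,f)+1/n\big). \tag{2.4}$$

In the other direction, the two lemmas and McDiarmid's inequality give

$$e_n(T,f)\le\Delta+C\sigma_h(n)+Cn^{-1/2}\Big(\log n+\sqrt{\operatorname{Var}v_h(X)}\Big). \tag{2.5}$$

We also need to compare sampling terms across bandwidths.

**Lemma 2.3.** *Let $T$ and $T'$ be competitors whose bandwidths $h$ and $h'$ are within a factor $r$ of each other. Put $t=(r+2)^\nu(\log n)^{3\nu}$. Then $s_T(tn)\le Cs_{T'}(n)$.*

*Proof.* Put $t'=(\log n)^{3\nu}$. An $h'$-cell meets at most $(r+2)^\nu$ of the $h$-cells. Apply Lemma 2.1(a), and then (2.2) with the $h'$-cells as components, to get

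$$s_T(tn)\le C\sigma_h(tn)\le C\sigma_{h'}(t'n).$$

From now on, $p_i$ and $q_i$ refer to $h'$. Put $\Sigma=\sum_ip_i\log(1+1/(nq_i))$. Lemma 2.1(a) gives $\Sigma\le Cs_{T'}(n)$. The inequality

$$1+\frac1{t'np}\le\Big(1+\frac1{nq}\Big)\Big(1+\frac{\min(q,1/n)}{t'p}\Big)$$

yields

$$\sigma_{h'}(t'n)\le\Sigma+\frac1{t'}\sum_i\min(q_i,1/n).$$

Since $\min(wp,1/n)\le\min(p,1/n)\,(w+\min(1,nw))$ for $p\le1$, we also have

$$\sum_i\min(q_i,1/n)\le C(\log n)^\nu\sum_i\min(p_i,1/n).$$

It remains to bound the last sum by $C(\log n)^{2\nu}\Sigma$.

Let $D=A\log(An)$, so that $w_i\le1/n$ for $|i|>D$. Call $i$ *balanced* if $p_l+1/n\le2(p_i+1/n)$ whenever $|l-i|\le D$. A balanced index has $q_i\le C(p_i+1/n)$, so it contributes at least $c\min(p_i,1/n)$ to $\Sigma$.

From an unbalanced index, a move of length at most $D$ more than doubles $p+1/n$. After at most $\log_2(n+1)$ moves we reach a balanced index of larger probability. Each balanced index is reached from at most $C(\log n)^{2\nu}$ indices, which proves the required bound. □

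### 2.3 The estimator

Let $r$ be the ratio of the largest bandwidth in $\mathcal T$ to the smallest, and put

$$d=\lceil\sqrt{\log n}\rceil,\qquad M=\lceil d^{3/2}\rceil,\qquad\ell=\Big\lfloor\frac{n-1}{d+1}\Big\rfloor,\qquad N=M\ell\sim n(\log n)^{1/4}.$$

Let $\mathcal C_i$ be the Chebyshev polynomial of degree $i$. For $m\in\{M,2M\}$, let $Z$ be a centred binomial$(2m-2,1/2)$ variable, and define

$$P_m(y)=y\,\mathbb E\,\mathcal C_{\min(|Z|,d)}(2y-1)=\sum_{i=1}^{d+1}c_{m,i}\,y^i.$$

This is a version of the approximation of Newman and Rivlin (1976), in the probabilistic form of Sachdeva and Vishnoi (2014). Writing $y=\cos^2(x/2)$ shows that $\mathbb E\,\mathcal C_{|Z|}(2y-1)=\mathbb E\cos(Zx)=y^{m-1}$. Hoeffding's inequality gives $P(|Z|>d)\le2e^{-d^2/m}$. The absolute values of the coefficients of $\mathcal C_i(2y-1)$ sum to $\mathcal C_i(3)\le6^i$. Therefore

$$\sum_ic_{m,i}=1,\qquad\sum_i|c_{m,i}|\le6^d,\qquad|P_m(y)-y^m|\le4ye^{-d^2/m}\quad(0\le y\le1). \tag{2.6}$$

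Let $\bar T_j$ be the average of $T_j$ over the $n$ blocks of $j$ cyclically consecutive observations. With a sufficiently large constant $C_0$, define

$$T^{[m]}=\sum_{i=1}^{d+1}c_{m,i}\,\bar T_{i\ell+1},\qquad\Lambda=C_0(\log r+\log\log n),$$

$$U_T=T^{[M]}+\Lambda\big(T^{[2M]}-T^{[M]}\big),\qquad\hat H_n=\min_{T\in\mathcal T}U_T. \tag{2.7}$$

Thus $T^{[M]}$ predicts the competitor's value at sample size about $N$. The penalty is proportional to the further increase predicted if that sample were doubled.

**Theorem 2.1.** *Fix $b>0$, and suppose that*

- *$\mathcal T$ has at most $n^b$ members,*
- *$r\le n^b$.*

*Then, for every $f\in\mathcal F$,*

$$\|\hat H_n-H_f\|_2\le C\Big(1+\frac{\log r}{\log\log n}\Big)e_n(\mathcal T,f)+\varepsilon_n,\qquad\varepsilon_n=n^{-1/2}e^{C\sqrt{\log n}}. \tag{2.8}$$

*Proof.* Let $T^*$ attain $e_n(\mathcal T,f)$, which we may assume finite. A star marks the quantities belonging to $T^*$. The constant in $\varepsilon_n$ may increase from line to line.

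<u>Analysis of the means.</u> Apply (2.6) in (2.3) with $y=(1-\delta)^\ell$. For $m\in\{M,2M\}$,

$$\big|\mathbb ET^{[m]}-H_f-\Delta+\beta(m\ell)\big|\le4e^{-d^2/(2M)}\beta(\ell)+6^d/\ell.$$

By concavity, $\beta(\ell)\le Cs(\ell)\le CMs(N)$. Also $\Lambda Me^{-d^2/(2M)}\to0$. Lemma 2.2 therefore gives, for every $T\in\mathcal T$,

$$\Delta+c\Lambda a(N)-Cs(N)-\varepsilon_n\le\mathbb EU_T-H_f\le\Delta+C\Lambda a(N)+Cs(N)+\varepsilon_n. \tag{2.9}$$

The displayed constants $c,C$ do not depend on $C_0$.

Take $t$ from Lemma 2.3. Since $\log(1+x)-\log(1+x/t)\le\min(x,\log t)$ and $N\ge n$,

$$s(N)\le a(N)\log t+s(tN)\le a(N)\log t+Cs^*(n). \tag{2.10}$$

For large $C_0$, the penalty in (2.9) absorbs the term in $a(N)\log t$. As $\Delta\ge0$, we obtain

$$\mathbb EU_T-H_f\ge-Cs^*(n)-\varepsilon_n\qquad\text{for every }T\in\mathcal T.$$

For $T^*$, concavity gives $a^*(N)\log(1+N/n)\le s^*(n)$. Since $\log(1+N/n)\asymp\log\log n$,

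$$\mathbb EU_{T^*}-H_f\le\Delta^*+C\Big(1+\frac{\log r}{\log\log n}\Big)s^*(n)+\varepsilon_n.$$

By (2.4), $|\min_T\mathbb EU_T-H_f|$ is bounded by the right side of (2.8).

<u>Analysis of the fluctuations.</u> Let $v=v_{h^*}$ and $L_j=j^{-1}\sum_{i\le j}(v(X_i)-\mathbb Ev(X))$. Every bandwidth $h$ in $\mathcal T$ satisfies $|v_h-v|\le C(1+\log r)$. Lemma 2.1(c) gives

$$\|T_j-\mathbb ET_j-L_j\|_p\le C\sqrt{p/j}\,\log n\qquad(2\le j\le n).$$

The average of $L_j$ over the cyclic blocks is exactly $L_n$, and the coefficients defining $U_T$ sum to one. Take $p=\log n$, and use (2.6), Minkowski's inequality and $|\mathcal T|^{1/p}\le e^b$. This gives

$$\Big\|\max_T|U_T-\mathbb EU_T-L_n|\Big\|_2\le\varepsilon_n. \tag{2.11}$$

Finally, $\|L_n\|_2\le\|T_n^*-\mathbb ET_n^*\|_2+\varepsilon_n\le e_n(\mathcal T,f)+\varepsilon_n$. Adding these two bounds to the bound on the means proves (2.8). □

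**Remark 2.1.** A data-driven bandwidth also satisfies (2.8). Select the $T\in\mathcal T$ for which $T_n$ is closest to $\hat H_n$. Its error is at most $2|\hat H_n-H_f|+|T_n^*-H_f|$.

## 3 Comparison of Estimators

### 3.1 Two bandwidths

We construct two kinds of densities. In one, a small mass sits in many narrow clusters, and the smaller bandwidth performs well. In the other, nearly all of that mass is spread evenly, and the larger bandwidth performs well. A few additional clusters make the two kinds indistinguishable without spoiling either bandwidth.

Fix $0<\gamma<1/(\nu+1)$, and put

$$\omega=n^{-\gamma},\qquad\chi=\min\Big\{\frac\gamma8,\ \frac14\Big(\frac{1-\gamma}\nu-\gamma\Big)\Big\}.$$

Call a density *simple* if it is a finite mixture of uniform densities on compact cubes in $(0,\infty)^\nu$.

**Theorem 3.1.** *Suppose that*

- *$f_0$ is simple, and $n$ is sufficiently large depending on $f_0$,*
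- *$R:=h_1(n\omega)^{1/\nu}$ lies in $[n^{2\chi},2n^{2\chi}]$,*
- *$r:=h_1/h_0$ lies in $[1,n^\chi]$.*

*Then, for every estimator $\tilde H_n$, there are a simple density $f$ and $h\in\{h_0,h_1\}$ such that*

$$P_f\big\{|\tilde H_n-H_f|\ge c\,\omega(\log r+\log\log n)\big\}\ge1/3, \tag{3.1}$$

*while every competitor $T$ with bandwidth $h$ satisfies*

$$\Delta+\sigma_h(n)+e_n(T,f)\le C\omega\log\log n. \tag{3.2}$$

*The constants $c,C$ do not depend on $f_0$. Moreover, $f=(1-t)f_0+tg$, where $t\le2\omega$, $tg\le1$, $|H_g|\le C\log n$, and $g$ is carried by the cube $\mathcal D=\{x:\tau(x)\in[R,2R]^\nu\}$.*

*Proof.* For large $n$, the cube $\mathcal D$ is disjoint from the support of $f_0$. Put $r'=\max(r,\log^5n)$. Divide $\mathcal D$ into

$$Q=\lceil r'R/h_1\rceil^\nu\asymp n\omega(r')^\nu$$

congruent subcubes.

<u>Two measures with equal moments.</u> Let $J=\lceil2\log n\rceil$ and $u_*=J^{-2}$, and put

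$$u_i=\frac J{20}\sin^2\frac{i\pi}{2J},\qquad0\le i\le J.$$

For a polynomial $p$ of degree less than $J$, discrete orthogonality of cosines gives $\sum_{i=0}^J(-1)^ip(u_i)=0$, where the two end terms are halved. Apply this to $(P(u)-P(u_*))/(u-u_*)$, with $P$ of degree at most $J$. We obtain

$$P(u_*)-P(0)+\sum_{i=1}^J(-1)^i\zeta_i\big(P(u_i)-P(u_*)\big)=0,$$

where $\zeta_i=2u_*/(u_i-u_*)$, halved for $i=J$. Since $u_i\ge i^2/(20J)$, the $\zeta_i$ are positive and sum to at most $C/J$. Normalize the measures

$$\Big(1-\sum_i(-1)^i\zeta_i\Big)\delta_{u_*}+\sum_{i\text{ even}}\zeta_i\delta_{u_i}\qquad\text{and}\qquad\delta_0+\sum_{i\text{ odd}}\zeta_i\delta_{u_i}$$

to obtain probability measures $\pi_0$ and $\pi_1$. Their first $J$ moments agree, and their non-zero atoms lie in $[J^{-2},J/20]$. Also $\pi_0\{0\}=0$ and $\pi_1\{0\}\ge1-C/J$.

<u>Two random densities.</u> Under hypothesis $\kappa\in\{0,1\}$, generate a Poisson process of *clusters*, with sizes $u>0$ of intensity $2n\omega\,\pi_\kappa(du)/u$. Each cluster independently picks one of the $Q$ subcubes uniformly, and spreads mass $u/(2n)$ evenly over it. Spread a further mass $\omega\pi_\kappa\{0\}$ evenly over $\mathcal D$. Let $G$ be the resulting function and $|G|$ its integral, and put

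$$f=\frac{f_0+G}{1+|G|},\qquad g=\frac G{|G|},\qquad t=\frac{|G|}{1+|G|}.$$

We have $\mathbb E|G|=\omega$ and $\operatorname{Var}|G|\le\omega J/n$. The number of clusters is Poisson with mean at most $2n\omega J^2=o(Q)$. Hence the following hold with probability tending to one:

- $\big||G|/\omega-1\big|\le n^{-1/8}$;
- there are at most $4n\omega J^2$ clusters;
- no subcube holds more than $\log n$ clusters.

Call such an $f$ *typical*. For typical $f$, we have $t\le2\omega$ and $G\le C\omega\log^2n\le1$. Under hypothesis 1, the clusters of a typical $f$ have total mass at most $C\omega/J$.

<u>The hypotheses cannot be distinguished.</u> Suppose we observe a Poisson process with intensity $2n(f_0+G)$. Count each point arising from the evenly spread mass as a cluster with one point. Averaging over $G$, the numbers of clusters that produce exactly $m+1$ points, $m\ge0$, are independent Poisson variables with means

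$$\frac{2n\omega}{m+1}\int e^{-u}\frac{u^m}{m!}\,\pi_\kappa(du).$$

Given these numbers, the points have the same law under both hypotheses. This uses the fact that a uniform point in a uniformly chosen subcube is uniform on $\mathcal D$.

The total variation distance between the two observation laws is at most the sum of the absolute differences of these means. Expanding $e^{-u}$ and cancelling the first $J$ moments bounds that sum by

$$2n\omega\sum_{i>J}\frac{(J/10)^i}{i!}\le Cn(e/10)^J\longrightarrow0.$$

With probability tending to one, the process has at least $n$ points. Given $f$, a random selection of $n$ of them is an independent sample from $f$. So the two laws of $(X_1,\dots,X_n)$ are also at total variation distance $o(1)$.

<u>The entropies are separated.</u> Put $\Gamma=\log|\mathcal D|-H_g$, so that $0\le\Gamma\le\log Q$. In particular, $|H_g|\le C\log n$. Since the supports are disjoint,

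$$H_f=(1-t)H_{f_0}+tH_g-t\log t-(1-t)\log(1-t).$$

For typical $f$, we have $t=\omega(1+O(n^{-c}))$. Hence

$$H_f=H^\circ-\omega\Gamma+o(\omega),$$

where $H^\circ$ is non-random and does not depend on $\kappa$. Under hypothesis 1, concavity of entropy gives $\Gamma\le(C/J)\log Q\le C$. Under hypothesis 0, the density $g$ occupies at most $4n\omega J^2$ subcubes, so

$$\Gamma\ge\nu\log r'-2\log\log n-C.$$

Typical entropies under the two hypotheses therefore lie on opposite sides of a gap of length $\frac12\omega\log r'$.

Suppose that $\tilde H_n$ had error less than $\frac14\omega\log r'$ with probability above $2/3$ at every typical $f$. It would then give a test whose two error probabilities sum to at most $2/3+o(1)$. This contradicts the previous step, so (3.1) holds at some typical $f$.

<u>Analysis of $f_0$.</u> Let $h\in\{h_0,h_1\}$. In this step the $O$-constants may depend on $f_0$. The density $f_0$ meets $O(h^{-\nu})$ cells. By (2.2), it contributes $O(\omega(r/R)^\nu)=o(\omega)$ to $\sigma_h(n)$.

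We claim that $\Delta(f_0)=O(h)$, which is $o(\omega)$ by the choice of $\chi$. By convexity, it is enough to treat the uniform density on one cube $I$. Put $\phi(x)=\int_IK(x,y)\,dy$. Then $|I|\Delta$ equals $-\int\phi\log\phi$ in the plug-in case and $-\int_I\log\phi$ in the mean-log case.

There are $O(h^{1-\nu})$ cells whose closures meet the boundary of $I$, each of volume $O(h^\nu)$. A cell at index distance $m\ge1$ from these has volume $O(h^\nu m^\nu)$. On such a cell, (K3) gives $|\phi-1_I|\le Ce^{-cm}$. Summing $-\phi\log\phi\le\min(1-\phi,\sqrt\phi)$ over the cells proves the claim in the plug-in case.

For the mean-log case, note that $\phi\ge|B\cap I|/(A|B|)$ on any cell $B$. So a boundary cell contributes at most $A|B|$, and $-\log\phi\le A(1-\phi)$ on the cells inside $I$. The same summation proves the claim.

<u>Analysis of the remaining components.</u> The $h$-cells meeting $\mathcal D$ have sides comparable to $h/R$ times the side of $\mathcal D$. By Lemma 2.1(b), $\theta$ is at most $C$ plus the logarithm of the total volume of the cells met. Consequently:

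- the uniform density on $\mathcal D$ meets at most $C(R/h)^\nu$ cells and has $\Delta\le C$;
- the uniform density on a subcube meets at most $C$ cells and has $\Delta\le C+\nu\log(r'h/h_1)$.

Every cluster has weight at least $1/(4nJ^2)$ in a typical $f$. We now use convexity of $\Delta$ and (2.2).

Under hypothesis 0, take $h=h_0$. Since $r'/r\le\log^5n$,

$$\Delta+\sigma_h(n)\le C\omega\big(1+\log(r'/r)+\log(1+CJ^2)\big)\le C\omega\log\log n.$$

Under hypothesis 1, take $h=h_1$. Since $(R/h_1)^\nu=n\omega$,

$$\Delta+\sigma_h(n)\le C\omega+C\frac\omega J\big(\log r'+\log(1+CJ^2)\big)\le C\omega.$$

Finally, $v_h$ varies by at most $C\log n$ on the support of $f$. As $\gamma<1/2$, (2.5) gives (3.2). □

### 3.2 The exact order of the price

Call a finite set of bandwidths a *grid* if consecutive elements have ratio at most 2. Define

$$\rho_n(\mathcal T)=\inf_{\tilde H_n}\ \sup_f\ \frac{\|\tilde H_n-H_f\|_2}{e_n(\mathcal T,f)+n^{-1/2+\eta}}.$$

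The infimum is over all estimators, and the supremum is over all $f\in\mathcal F$ with $e_n(\mathcal T,f)<\infty$.

**Theorem 3.2.** *Fix $b>0$ and $0<\eta<1/2$. Suppose that*

- *$\mathcal T$ has at most $n^b$ members,*
- *their bandwidths form a grid whose end points have ratio $r\le n^b$.*

*Then*

$$\rho_n(\mathcal T)\asymp1+\frac{\log r}{\log\log n}. \tag{3.3}$$

*Proof.* The upper bound is Theorem 2.1, because $\varepsilon_n\le n^{-1/2+\eta}$ for large $n$.

For the lower bound, choose $0<\gamma<\min\{1/(\nu+1),\,1/2-\eta\}$. The grid contains $h_0\le h_1$ with

$$\tfrac12\min(r,n^\chi)\le h_1/h_0\le n^\chi.$$

A change of scale of the data preserves (K1)–(K3), bandwidth ratios and all estimation errors. We may therefore assume that $h_1(n\omega)^{1/\nu}=n^{2\chi}$. Theorem 3.1, with $f_0$ uniform on $[1,2]^\nu$, gives

$$\rho_n(\mathcal T)\ge c\Big(1+\frac{\log(h_1/h_0)}{\log\log n}\Big).$$

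Since $r\le n^b$, this proves (3.3). □

For example, the Poisson-weights estimators with $k=1,\dots,n$ have $\rho_n\asymp\log n/\log\log n$. If instead $k$ ranges over the integers within a fixed power of $\log n$ of $n^{2/5}$, then $\rho_n\asymp1$.

The unfavourable density in Theorem 3.2 depends on $n$. The next result shows that the loss also occurs at a fixed density.

**Theorem 3.3.** *Suppose that*

- *$0<\gamma<1/(\nu+1)$,*
- *the bandwidths of $\mathcal T_n$ form a grid with smallest element at most $1/n$ and largest element at least 1.*

*Then, for every sequence of estimators $\tilde H_n$, there is a bounded density $f\in\mathcal F$ on $(0,\infty)^\nu$, with finite mean, such that for infinitely many $n$,*

$$e_n(\mathcal T_n,f)\le Cn^{-\gamma}\log\log n\qquad\text{and}\qquad\|\tilde H_n-H_f\|_2\ge c\,n^{-\gamma}\log n.$$

*Proof.* For large $n$, the grid contains a pair satisfying the conditions of Theorem 3.1, with $r\ge n^\chi/2$ and both bandwidths in $[1/n,1]$. Start from the uniform density $f^{(0)}$ on $[1,2]^\nu$. Apply that theorem repeatedly, with $f_0=f^{(m-1)}$ and a large $n=n_m$, to obtain

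$$f^{(m)}=(1-t_m)f^{(m-1)}+t_mg_m.$$

The $g_m$ have disjoint supports. If $n_m$ grows fast enough, $f^{(m)}$ converges to a density $f\le1$. Its mean is finite, because $g_m$ has weight at most $2n_m^{-\gamma}$ and is carried by $\{|x|\le Cn_m^{\gamma/2}\}$. In particular, $f\in\mathcal F$.

Fix $m$, and let $h$ be the bandwidth supplied at stage $m$. For $l>m$, the density $g_l$ meets at most $n_l^C$ of the $h$-cells, and their total volume is at most $n_l^C$. Also $|H_{g_l}|\le C\log n_l$. Use Lemma 2.1(b), (2.2) and the formula for the entropy of a disjoint mixture. Passing from $f^{(m)}$ to $f$ then increases $\Delta+\sigma_h(n_m)$, and changes the entropy, by at most

$$C\big(1+|H_{f^{(m)}}|\big)\sum_{l>m}n_l^{-\gamma}\log n_l.$$

The same quantity bounds $\int|f-f^{(m)}|$. Choose the $n_l$ so that it is at most $n_m^{-2}$ for every $m$.

For large $m$, (3.1) then holds at $f$ with probability $1/4$ and a smaller $c$. The bound on $\Delta+\sigma_h(n_m)$ also persists. All coordinates of $X$ are at least 1 and the mean is finite, so $\operatorname{Var}v_h(X)$ is bounded uniformly in $h\le1$. Now apply (2.5). □

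### 3.3 The Van Es estimator

For $\nu=1$, the estimator of Van Es (1992) with window $m$ is

$$V_m=\frac1{n-m}\sum_{i=1}^{n-m}\log\big(X_{(i+m)}-X_{(i)}\big)+\sum_{i=m}^n\frac1i.$$

In the simulations of Chaubey and Vu (2020), it was the best estimator for the uniform density at all but the smallest sample sizes. Its bias is almost non-negative, so it can be added to the comparison with factor one.

**Theorem 3.4.** *Fix $0<\alpha\le1$ and $b,L>0$. Suppose that*

- *$\nu=1$, $X\ge0$, $\mathbb E[X^\alpha]\le L$ and $\mathbb E[f(X)^\alpha]\le L$,*
- *$\mathcal T$ has at most $n^b$ members, with bandwidths in $[n^{-b},1]$.*

*Compute $\hat H_n$ in (2.7) with $\Lambda=C_0\log n$, for a sufficiently large $C_0$. Let $\check H_n$ be the minimum of $\hat H_n$ and the $V_m$ with $m\le\lceil\sqrt n\rceil$. Then*

$$\|\check H_n-H_f\|_2\le\min\Big\{\frac{C\log n}{\log\log n}\,e_n(\mathcal T,f),\ \min_{m\le\lceil\sqrt n\rceil}\|V_m-H_f\|_2\Big\}+\varepsilon_n.$$

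*Proof.* The upper bound on $\mathbb EU_{T^*}$ is obtained as in Theorem 2.1. It therefore suffices to prove two facts about the candidates $U_T$ and $V_m$. Their means are at least $H_f-\varepsilon_n$, and their largest deviation from their means has $L^2$ norm at most $\varepsilon_n$.

<u>Analysis of $U_T$.</u> Hölder's inequality gives

$$\sum_ip_i^{1-\alpha/3}\le C\sum_ip_i(1+i)^\alpha\le Cn^b.$$

Hence $\sigma_h(t)\le Cn^bt^{-\alpha/3}\le1/n$ when $t$ is a large power of $n$. Use this $t$ in the first inequality of (2.10). Then (2.9) gives $\mathbb EU_T\ge H_f-\varepsilon_n$. The deviations are controlled by (2.11) and $\|L_n\|_2\le Cn^{-1/2}\log n$.

<u>Analysis of $V_m$.</u> Let $F$ be the distribution function, and put $\phi=-\log f\circ F^{-1}$. We have

$$P(f(X)>t)\le Lt^{-\alpha},\qquad P(f(X)<1/t)\le Lt^{-\alpha/2}+t^{-1/2}.$$

So $\phi$ has exponential tails under Lebesgue measure on $(0,1)$.

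Choose $i$ uniformly from $\{1,\dots,n-m\}$, and let $I=[F(X_{(i)}),F(X_{(i+m)})]$. Its length $B$ is beta$(m,n-m+1)$, with $\mathbb E\log B=-\sum_{l=m}^n1/l$. Given $B$, its left end is uniform on $(0,1-B)$. Since $X_{(i+m)}-X_{(i)}\ge\int_Ie^\phi$, Jensen's inequality gives $\mathbb EV_m\ge\mathbb E\phi(U)$, where $U$ is uniform on $I$.

The density of $U$ is at most $\mathbb E(1-B)^{-1}=n/(n-m)$. It can thus be written as $n(1-z)/(n-m)$, where $0\le z\le1$ and $\int z=m/n$. Hence

$$\mathbb EV_m-H_f\ge-\frac n{n-m}\int(\phi-H_f)z\ge-C\frac mn\log n.$$

For the deviations, let $\Omega=\max_{i\ne l}\big|\log|X_i-X_l|\big|$. The moment conditions give $P(|X_1-X_2|\le t)\le(L+2)t^{\alpha/2}$ for $t\le1$, and so $\|\Omega\|_p\le C(p+\log n)$.

Delete one observation. Let $l_t$ and $r_t$ be the distances to its $t$-th left and right neighbours, with $l_0=r_0=0$. For some $t_1\le t_2$, the spacings $l_t+r_{m-t}$, $t_1\le t\le t_2$, are replaced by $l_t+r_{m+1-t}$, $t_1<t\le t_2$. For $t<m$, the ratio of the new spacing to the old lies between 1 and $r_{m+1-t}/r_{m-t}$. By telescoping, the sum of logarithms changes by at most $5\Omega$.

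Martingale differences $D_i$ satisfy $\|\sum_iD_i\|_p^2\le(p-1)\sum_i\|D_i\|_p^2$ for $p\ge2$ (Rio 2009). Therefore

$$\|V_m-\mathbb EV_m\|_p\le C\sqrt{p/n}\,(p+\log n).$$

Taking $p=\log n$ bounds the maximum over $m$. □

**Remark 3.1.** *The supremum over sample sizes in (2.1) cannot be dropped from the upper bound.*

Take $f$ uniform on $[1,2]$, and the histogram estimators with widths $1/n$ and $1/(2n)$. Their means $m_1$ and $m_0$ tend to different negative limits. Split $[1,2]$ into $Q\gg n^2$ equal intervals, with $Q$ a multiple of $2n$. In each interval, keep an independently and uniformly rotated arc of relative length $e^{m_\kappa}$.

The uniform density on the retained set has entropy $m_\kappa$ and the same cell probabilities as $f$. So one of the two histograms is unbiased at sample size $n$, with error $O(n^{-1/2}\log n)$. Yet the averaged sample laws for $\kappa=0,1$ are within $n^2/Q$ in total variation. No estimator can have error $o(1)$ in both cases. The lower bounds, of course, remain true without the supremum.

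**Remark 3.2.** *The results are asymptotic, and they concern errors above the parametric order.*

The constants have not been optimized, and we make no claim about small samples. The term $\varepsilon_n=n^{-1/2+o(1)}$ hides differences among root-$n$ consistent estimators. The upper bounds do not cover the gamma-kernel and quantile estimators in the study of Chaubey and Vu (2020). The lower bounds remain valid when these, or any other estimators, are added to the competitors.

## References

[1] Ahmad, I.A. and Lin, P.E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Trans. Inform. Theory*, **22**, 372–375.

[2] Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*, **19**, 163–193.

[3] Berrett, T.B., Samworth, R.J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.*, **47**, 288–318.

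[4] Chaubey, Y.P. and Sen, P.K. (1996). On smooth estimation of survival and density functions. *Statistics and Decisions*, **14**, 1–22.

[5] Chaubey, Y.P. and Vu, N.L. (2020). On an entropy estimator based on a non-parametric density estimator for non-negative data. Technical Report 2/20, Concordia University.

[6] Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.*, **24**, 2499–2512.

[7] Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, **16**, 1390–1420.

[8] Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.*, **24**, 1106–1125.

[9] Eggermont, P.P.B. and LaRiccia, V.N. (1999). Best asymptotic normality of the kernel density entropy estimator for smooth densities. *IEEE Trans. Inform. Theory*, **45**, 1321–1326.

[10] Gawronski, W. and Stadtmüller, U. (1980). On density estimation by means of Poisson's distribution. *Scand. J. Statist.*, **7**, 90–94.

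[11] Hall, P. and Morton, S.C. (1993). On the estimation of entropy. *Ann. Inst. Statist. Math.*, **45**, 69–88.

[12] Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, **48**, 3228–3250.

[13] Hao, Y. and Orlitsky, A. (2019). Data amplification: instance-optimal property estimation. arXiv:1903.01432.

[14] Jiao, J., Gao, W. and Han, Y. (2018). The nearest neighbor information estimator is adaptively near minimax rate-optimal. *Advances in Neural Information Processing Systems*, **31**.

[15] Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory*, **66**, 4392–4418.

[16] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[17] Mukherjee, R., Tchetgen Tchetgen, E. and Robins, J. (2015). Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.

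[18] Newman, D.J. and Rivlin, T.J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.*, **14**, 451–455.

[19] Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA*, **113**, 13283–13288.

[20] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, **22**, 146–163.

[21] Sachdeva, S. and Vishnoi, N.K. (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, **9**, 125–210.

[22] Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

[23] Strong, S.P., Koberle, R., de Ruyter van Steveninck, R.R. and Bialek, W. (1998). Entropy and information in neural spike trains. *Phys. Rev. Lett.*, **80**, 197–200.

[24] Van Es, B. (1992). Estimating functionals related to a density by a class of statistics based on spacings. *Scand. J. Statist.*, **19**, 61–72.

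[25] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, **62**, 3702–3720.

[26] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, **47**, 857–883.
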